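# Optimal Deterministic Group Strategyproof Approximation for Maximum Stable Matching with Student-Side Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a deterministic mechanism can approximate a maximum weakly stable matching if it must be group strategyproof for the students. Students have incomplete lists with ties, while schools have strict preferences and capacities. For every $b\ge1$, the optimal ratio on instances with all capacities at least $b$ is exactly $1+(b/(b+1))^b$. This equals the known bound of $3/2$ when $b=1$. It decreases to $1+1/e$, the ratio that Lam and Plaxton obtain by linear programming with no incentive requirement. The upper bound is attained in polynomial time by one run of deferred acceptance. The lower bound needs no complexity assumption and holds for mechanisms of unlimited running time.

## 1 Introduction

The deferred acceptance algorithm of Gale and Shapley [5] has two properties that explain its use in centralized admissions. It produces a stable matching, and no group of students can all gain by misreporting their preferences [4]. The second property is called *group strategyproofness*.

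When preferences contain ties and lists are incomplete, size becomes a third concern. Weakly stable matchings of one instance may differ in size by a factor of 2, and finding a largest one is NP-hard even if only one side has ties [16]. A ratio of $\frac32$ is achievable in general [11, 17, 18]. For one-sided ties, Iwama et al. [9] reached $\frac{25}{17}$ by letting a linear program guide the tie-breaking. Lam and Plaxton refined this method to obtain $\ln 4$ ($\approx1.3863$) [13] and then $1+\frac1e$ ($\approx1.3679$) [14], which is the integrality gap. For ties of length at most $L$ they obtained $1+(1-\frac1L)^L$ [15]. These bounds also hold when the strict side has capacities, since a school can be replaced by tied copies.

In these linear programming algorithms, the way one agent's ties are broken depends on everyone's reports, so the incentive guarantee of deferred acceptance does not apply. Domaniç, Lam, and Plaxton [3] showed that group strategyproofness can be combined with Pareto-stability in the presence of ties. Hamada et al. [6] asked what it costs in size. For unit capacities and ties only on the strategic side, they gave a group strategyproof $\frac32$-approximation. They also proved that no deterministic strategyproof mechanism does better. If the other side has ties, their tight bound is 2. Krysta et al. [12] studied the corresponding question for house allocation.

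Thus there is a gap between $1+\frac1e$ without incentives and $\frac32$ with them. The lower bound of $\frac32$ comes from an instance with three matched pairs and unit capacities. It leaves open what can be achieved in an admissions market whose schools have many seats.

In this paper, we answer this question for deterministic group strategyproof mechanisms, when students may have ties and schools are strict. Let
$$\gamma(b)=\Big(\frac{b}{b+1}\Big)^b .$$
We prove that the optimal ratio for capacities at least $b$ is exactly $1+\gamma(b)$ (Theorems 6 and 12).

| minimum capacity $b$ | 1 | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| optimal ratio | 1.5 | 1.4444 | 1.4219 | 1.3855 | 1.3697 | $1+1/e$ |

A single polynomial-time mechanism attains all of these ratios. With arbitrary capacities, its output $\mu$ satisfies
$$\mathrm{OPT}\le\Big(1+\frac1e\Big)|\mu|+\frac{m}{2e},$$
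where $m$ is the number of schools that it fills. So the guarantee of Lam and Plaxton can be made group strategyproof at a cost of less than a fifth of a student per school. Neither constant can be lowered while the other is kept. We also show that, for ties of length at most $L$, no deterministic group strategyproof mechanism beats $1+(1-\frac1L)^L$, however large the capacities are (Theorem 13).

The quantity $\gamma(b)$ is the loss of the optimal deterministic algorithm for online $b$-matching, due to Kalyanasundaram and Pruhs [10]. Our mechanism combines their idea of balancing loads with the two rounds of proposals per tie used by Hamada et al. [6], which go back to [11, 18]. We express the two rounds by parallel offers, in the manner of Yokoi [19]. Our geometric seat prices follow the primal-dual treatment of online allocation [1, 2].

The lower bound requires a new idea. Unlike an online algorithm, a mechanism sees the whole input and may compute an optimal matching. Moreover, when a large coalition changes its reports, group strategyproofness protects only one of its members. The mechanism could satisfy that member and use the reports of all the others. We prevent this by linking many copies of a market. If even one member keeps her first choice, stability forces the mechanism to give up almost all of the possible gain. The adversary of [10] can then be applied inside each copy.

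Our lower bounds use both determinism and coalitions. We make no claim about randomized mechanisms, or about mechanisms that resist only individual manipulation.

## 2 Stable Matching with Student-Side Ties

### 2.1 The Model

An instance has a set $I$ of schools and a set $J$ of students. They play the roles of the men and the women of [13], respectively. The symbol $0$ stands for having no partner. School $i$ has an integer capacity $b_i\ge1$ and a strict order $>_i$ on $J\cup\{0\}$. Student $j$ has a weak order $\ge_j$ on $I\cup\{0\}$, with strict part $>_j$ and indifference $=_j$. No school is tied with $0$. A partner ranked above $0$ is *acceptable*, and the *list* of a student is her order on her acceptable schools.

A *matching* $\mu$ is a set of mutually acceptable pairs $(i,j)$ containing each student at most once and each school $i$ at most $b_i$ times. We write $\mu(i)$ for the set of students at $i$, and $\mu(j)\in I\cup\{0\}$ for the school of $j$. School $i$ is *full* if $|\mu(i)|=b_i$.

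A mutually acceptable pair $(i,j)$ *blocks* $\mu$ if $i>_j\mu(j)$ and, in addition, either $i$ is not full or $j>_ij'$ for some $j'\in\mu(i)$. A matching with no blocking pair is *weakly stable*. We write $\mathrm{OPT}$ for the largest size of a weakly stable matching.

A *mechanism* is a deterministic map that assigns a weakly stable matching to every instance. It has *approximation ratio* $\rho$ on a class of instances if its output $\mu$ satisfies $\mathrm{OPT}\le\rho|\mu|$ throughout the class.

Consider two distinct instances that differ only in the preferences of some students, and let $\mu$ and $\mu'$ be the respective outputs. The mechanism is *group strategyproof* if, for every such pair, some student $j$ whose preferences differ has $\mu(j)\ge_j\mu'(j)$, where $\ge_j$ is her order in the first instance. This is the notion used in [3, 4, 6].

### 2.2 Markets with Parallel Offers

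An *offer market* consists of finite sets of students, seats, and offers. Each offer involves one student and one seat, and the same pair may share several offers. Every student and every seat strictly ranks its own offers together with the option of having none.

An *allocation* is a set of offers, each acceptable to both of its parties, with at most one offer per student and per seat. It is *stable* if there is no offer that both parties strictly prefer to what they hold.

In student-proposing deferred acceptance, a student who holds nothing makes her best acceptable offer not yet made. The seat keeps its best acceptable offer so far and rejects the others. The following lemma is the unit-capacity case of results on matching with contracts. Their hypotheses, substitutability and the law of aggregate demand, hold for any seat that chooses its single best offer.

**Lemma 1** (Hatfield and Milgrom [8], Hatfield and Kojima [7]). *Student-proposing deferred acceptance produces the student-optimal stable allocation. For fixed rankings of the seats, no non-empty set of students can all obtain strictly preferred outcomes by changing their rankings.*

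## 3 The Mechanism

### 3.1 Deferred Acceptance with Seat Prices

We split each school $i$ into seats $(i,1),\dots,(i,b_i)$ and define
$$p_{i,s}=\gamma(b_i)\Big(1+\frac1{b_i}\Big)^{s-1}\qquad\text{for }1\le s\le b_i+1 .$$
For $s\le b_i$, we call $p_{i,s}$ the *price* of seat $(i,s)$. Prices serve only to break ties. We have $0<p_{i,1}<\dots<p_{i,b_i+1}=1$, and summing the geometric series gives
$$b_i\,p_{i,k+1}=b_i\gamma(b_i)+\sum_{s=1}^{k}p_{i,s}\qquad\text{for }0\le k\le b_i. \tag{1}$$

For every seat $(i,s)$ and every student acceptable to $i$, we create a *soft* offer and a *firm* offer. The seat finds all of these acceptable. It prefers every firm offer to every soft offer, and it compares offers of the same kind according to $>_i$.

Student $j$ finds an offer acceptable if its school is acceptable to her. She compares offers by the following criteria, in order.

1. She prefers a school that is better under $\ge_j$.
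2. She prefers a soft offer to a firm offer.
3. She prefers a lower price.
4. She follows a fixed order on the seats, chosen independently of all preferences.

Thus she tries all the seats in a tie softly, then tries them firmly from the cheapest upward, and then moves to her next tie.

### 3.2 The Implementation

**Algorithm 1**

1. Replace each capacity $b_i$ by $\min(b_i,|J|+1)$.
2. Build the offer market of Section 3.1.
3. Run student-proposing deferred acceptance to obtain an allocation $\nu$.
4. Return the matching $\mu$ that assigns each student holding an offer in $\nu$ to the school of that offer.

The first step affects only schools that can never be full. It does not change the set of weakly stable matchings, so we assume from now on that it has been applied.

**Lemma 2.** *Algorithm 1 runs in polynomial time, outputs a weakly stable matching, and is group strategyproof.*

*Proof.* There are $O(|I||J|^2)$ offers, and each is made at most once. The prices are rationals of polynomial length. Hence the running time is polynomial.

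Suppose that $(i,j)$ blocks $\mu$. Some seat of $i$ is empty or holds an offer of a student ranked below $j$. That seat prefers the firm offer of $j$ to what it holds. Since $i>_j\mu(j)$, student $j$ also prefers this offer. This contradicts the stability of $\nu$.

The set of offers and the rankings of the seats do not depend on the students' reports. The ranking of a student does not depend on the report of any other student. Finally, a student who obtains a strictly better school obtains a strictly better offer under her true ranking. So a violation of group strategyproofness would contradict Lemma 1. □

## 4 The Analysis

Throughout this section, $\nu$ and $\mu$ are the allocation and the matching of Algorithm 1. We fix a maximum weakly stable matching $\mu^*$, and we let $J^*$ be the set of students that it matches.

### 4.1 Auxiliary Charges

For $j\in J^*$, define the *deficit*
$$d_j=\begin{cases}
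0&\text{if }\mu(j)>_j\mu^*(j),\\
0&\text{if }\mu(j)=_j\mu^*(j)\text{ and } j\text{ holds a soft offer},\\
p_{i,s}&\text{if }\mu(j)=_j\mu^*(j)\text{ and } j\text{ holds a firm offer at seat }(i,s),\\
1&\text{if }\mu^*(j)>_j\mu(j).
\end{cases}$$
A seat of school $i$ is *charged* if it holds a firm offer of a student $j'$ such that $j'>_ij$ for some $j\in\mu^*(i)$. Let $c_i$ be the total price of the charged seats of $i$.

The next two lemmas bound the total deficit from both sides. Lemma 3 uses the stability of $\mu^*$, and Lemma 4 uses the stability of $\nu$.

**Lemma 3.** $\displaystyle\sum_{j\in J^*}d_j\ge|\mu^*|-|\mu|+\sum_{i\in I}c_i$.

*Proof.* Let $j'$ occupy a charged seat $(i,s)$. Since $(i,j')$ does not block $\mu^*$, we have $\mu^*(j')\ge_{j'}i>_{j'}0$. Hence $j'\in J^*$. Her offer is firm, so $d_{j'}$ equals $p_{i,s}$ or $1$. In either case $d_{j'}\ge p_{i,s}$.

In addition, at least $|\mu^*|-|\mu|$ students of $J^*$ are unmatched in $\mu$. Each has deficit $1$ and occupies no seat. Adding the two contributions proves the lemma. □

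**Lemma 4.** *Let $i$ be a school. If $i$ is not full in $\mu$, then $d_j=0$ for all $j\in\mu^*(i)$. If $i$ is full in $\mu$, then*
$$\sum_{j\in\mu^*(i)}d_j\le b_i\gamma(b_i)+c_i .$$

*Proof.* We may assume that some student of $\mu^*(i)$ has a positive deficit. Let $j\in\mu^*(i)$ have the largest one. She strictly prefers each of her soft offers at $i$ to her outcome in $\nu$. By stability, no seat of $i$ is empty. This proves the first statement.

Let $k$ be the number of seats of $i$ with price less than $d_j$. Then $d_j\le p_{i,k+1}$, including when $k=b_i$. For each $s\le k$, student $j$ strictly prefers her firm offer at $(i,s)$ to her outcome. So this seat holds a firm offer of a student ranked above $j$, and it is charged. By (1),
$$\sum_{j'\in\mu^*(i)}d_{j'}\le b_i\,p_{i,k+1}=b_i\gamma(b_i)+\sum_{s=1}^kp_{i,s}\le b_i\gamma(b_i)+c_i .\qquad\square$$

### 4.2 Approximation Ratio

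We use the following estimates, which are proved in Appendix A.1.

**Lemma 5.** *The sequence $\gamma(b)$ decreases to $1/e$. The quantity $b(\gamma(b)-1/e)$ is at most $1/(2e)$ and tends to $1/(2e)$.*

**Theorem 6.** *For instances in which students may have ties and schools are strict, Algorithm 1 is a deterministic polynomial-time group strategyproof mechanism. Its output $\mu$ satisfies*
$$\mathrm{OPT}\le|\mu|+\sum_{i\text{ full in }\mu}b_i\gamma(b_i). \tag{2}$$
*In particular, it has approximation ratio $1+\gamma(b)$ when all capacities are at least $b$. For arbitrary capacities, $\mathrm{OPT}\le(1+\frac1e)|\mu|+\frac m{2e}$, where $m$ is the number of full schools.*

*Proof.* The first sentence is Lemma 2. Summing Lemma 4 over all schools and comparing with Lemma 3 gives (2). The capacities of the full schools sum to at most $|\mu|$, so the remaining statements follow from Lemma 5. □

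## 5 The Lower Bound

### 5.1 Evictions

A *base market* is an instance with students $1,\dots,n$ in which every school has capacity $b$, finds all students acceptable, and ranks them in this order, with student $1$ best. We write $N$ for its total capacity.

Let $\sigma$ be a weakly stable matching of a base market. An *eviction* for $\sigma$ is a pair $(F,\tau)$ with the following properties.

- (E1) $F$ is a set of students matched by $\sigma$.
- (E2) $\tau$ is a matching that fills every school and leaves all of $F$ unmatched.
- (E3) $\tau$ is weakly stable once the list of each $j\in F$ is replaced by the single school $\sigma(j)$.

Suppose that each $j\in F$ truly wants $\sigma(j)$, and has as her last choice a private school that nobody else lists. Then $\tau$ extends to a weakly stable matching of size $N+|F|$. However, the students of $F$ can all obtain their first choices by reporting their lists from the base market. So a group strategyproof mechanism must give at least one of them her first choice.

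By itself, this forces a loss of only one student. In the next subsection we turn it into a loss of almost all of $F$.

### 5.2 Amplification

Fix a base market $B$ and a number $\kappa>0$ such that every weakly stable matching of $B$ has an eviction with $|F|\ge\kappa N$. Also fix a group strategyproof mechanism. Let $A\ge n/\kappa$ be a large integer, and let $G=A^2$. We link $G$ copies of $B$ using the following labeling, whose existence is proved in Appendix A.2. Here $[k]=\{1,\dots,k\}$.

**Lemma 7.** *For all sufficiently large $A$, there are levels $\ell(g,h)\in[n]$, one for each ordered pair of distinct $g,h\in[G]$, with the following property. For every $t\in[n]$ and all disjoint $X,Y\subseteq[G]$ of size $A$, some $g\in X$ and $h\in Y$ satisfy $\ell(g,h)=t$.*

**The agents.** For each $g\in[G]$, we take a copy of the schools of $B$, together with *regular* students $(g,1),\dots,(g,n)$. Each regular student has her own *private* school. For each $t\in[n]$ we add $AN$ students, called the *guards of level $t$*. Finally, we add $AnN/b$ *hub* schools, and we make each hub the *home* of exactly $b$ guards, so that every guard has one home. All schools have capacity $b$ and find all students acceptable.

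**The preferences of the schools.** The hubs and the private schools use one common order, in which all regular students precede all guards. A school in copy $h$ ranks the students in $n$ consecutive blocks. Block $t$ consists of the following, from best to worst:

1. the regular students of all copies $g\ne h$ with $\ell(g,h)=t$, in any fixed order;
2. the guards of level $t$, in any fixed order;
3. student $(h,t)$.

**The first profile.** In profile $P^0$, student $(g,j)$ has the list of student $j$ of $B$, applied to the schools of copy $g$. Each guard lists only her home. Let $\mu^0$ be the output of the mechanism.

By stability, every guard is at her home in $\mu^0$, and the restriction $\sigma_g$ of $\mu^0$ to copy $g$ is weakly stable in $B$. Choose an eviction $(F_g,\tau_g)$ for $\sigma_g$ with $|F_g|\ge\kappa N$. We call $(g,j)$ *evicted* if $j\in F_g$.

Let $C_h(t)$ be the set of schools of copy $h$ that $\tau_h$ fills entirely with students of index less than $t$. Properties (E2) and (E3) imply
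$$\sigma_h(t)\in C_h(t)\qquad\text{for all }t\in F_h. \tag{3}$$

**The second profile.** Profile $P^1$ changes only the lists of the evicted students and the guards. Their new lists are strict, and the schools within each item below are ordered arbitrarily. An evicted student $(g,j)$ lists

1. the school $\sigma_g(j)$;
2. the schools of $C_h(\ell(g,h))$, for all $h\ne g$;
3. all hubs;
4. her private school.

A guard of level $t$ lists her home, followed by the schools of $C_h(t)$ for all $h\in[G]$. Let $\mu^1$ be the output of the mechanism on $P^1$.

**Lemma 8.** *Under $P^1$, we have $\mathrm{OPT}\ge(1+\kappa)GN$.*

*Proof.* Use $\tau_g$ in each copy $g$. Then go through the evicted students in the common order of the hubs. Give each her favorite hub that still has room, or her private school if no hub has room. Leave the guards unmatched.

There are at least $\kappa GN\ge AnN$ evicted students. So the hubs are filled with regular students, and the matching has size at least $(1+\kappa)GN$. It remains to exclude blocking pairs.

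By (E3), no regular student blocks with a school of her own copy. Any other student who lists a school of copy $h$ lies in some block $t$ of its order, and the school belongs to $C_h(t)$. It is therefore full of students from earlier blocks, and the pair does not block.

If an evicted student prefers a hub to her assignment, that hub was filled by students who precede her. No guard blocks with her home, since it is full of regular students. A private school is listed only by its owner, who ranks it last and is matched. □

**Lemma 9.** $|\mu^1|\le GN+An(N+2)$.

*Proof.* Let $X$ be the set of copies $g$ such that $\mu^1$ assigns some student $(g,j)$ to her private school. The copies hold at most $GN$ students, the hubs at most $AnN$, and the private schools at most $n|X|$. So it suffices to show that $|X|<2A$. We may assume that $X$ is non-empty.

A student at her private school prefers every hub, and every hub prefers her to every guard. By stability, no guard is at a hub in $\mu^1$.

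Now regard $P^1$ as the true profile and $P^0$ as a misreport. Every student whose preferences differ is evicted or is a guard. In both cases, $\mu^0$ gives her the unique first choice of her list in $P^1$. By group strategyproofness, one of these students also has her first choice in $\mu^1$. She is not a guard, so she is an evicted student $(h_0,t)$ assigned to $\sigma_{h_0}(t)$.

By (3), every guard of level $t$ lists this school. The school ranks each such guard above $(h_0,t)$. Hence all $AN$ guards of level $t$ are matched in $\mu^1$. None is at a hub, so each is at a school of $C_h(t)$ for some $h$. A copy has only $N$ seats. Thus there is a set $Y$ of $A$ copies such that, for every $h\in Y$, some school of $C_h(t)$ holds a guard of level $t$.

Suppose that $\ell(g,h)=t$ for some $g\in X\setminus Y$ and $h\in Y$. Take a student of copy $g$ who is at her private school. She prefers every school of $C_h(t)$, and those schools rank her above the guards of level $t$. This gives a blocking pair, a contradiction. So no such $g$ and $h$ exist, and Lemma 7 implies $|X\setminus Y|<A$. Hence $|X|<2A$. □

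**Lemma 10.** *Let $B$ be a base market in which every weakly stable matching has an eviction with $|F|\ge\kappa N$, where $\kappa>0$. Then no group strategyproof mechanism has approximation ratio less than $1+\kappa$. This holds even on instances in which every capacity equals $b$ and no tie is longer than the longest tie of $B$.*

*Proof.* The instance with profile $P^1$ satisfies both restrictions. By Lemmas 8 and 9,
$$\frac{\mathrm{OPT}}{|\mu^1|}\ge\frac{(1+\kappa)A^2N}{A^2N+An(N+2)},$$
which tends to $1+\kappa$ as $A\to\infty$. □

### 5.3 The Optimal Ratio

We now construct a base market with $\kappa=\gamma(b)$. The eviction is found by running the adversary of Kalyanasundaram and Pruhs [10] against $\sigma$, as though $\sigma$ had been produced online.

**Lemma 11.** *Consider the base market with $q=(b+1)^b$ schools, $N=bq$ seats, and $2N$ students, each of whom lists all schools in a single tie. Every weakly stable matching $\sigma$ has an eviction with $|F|\ge b^{b+1}=\gamma(b)N$.*

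*Proof.* Stability implies that $\sigma$ matches exactly the students $1,\dots,N$, and so fills every school. We scan these students in order. Initially all schools are *open*, and both $F$ and an auxiliary *pool* are empty. Student $j$ is handled as follows.

- If $\sigma(j)$ is closed, add $j$ to $F$.
- Otherwise, add $j$ to the pool. If the pool now has $b$ students, choose an open school $i$ of minimum *load* $|\sigma(i)\cap[j]|$. Close $i$, let $\tau(i)$ be the pool, and empty the pool.

After the scan, complete $\tau$ by filling the open schools, first with the students left in the pool and then with students $N+1,N+2,\dots$ in order. The pool fits, because at most $N$ students ever entered it.

Properties (E1) and (E2) are immediate. For (E3), every student matched by $\tau$ has a first choice. An unmatched student outside $F$ is ranked below all matched students. If $j\in F$, then $\sigma(j)$ was closed before $j$ was scanned, so $\tau$ fills it with students who precede her.

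It remains to bound $|F|$. If fewer than $q-b^b$ schools are closed, then fewer than $b(q-b^b)$ students enter the pool, and $|F|>b^{b+1}$. So assume that at least $q-b^b$ schools are closed.

For $b^b\le k\le q$, let $D_k$ be the total load of the first $q-k$ closed schools, each measured when it is closed. Thus $D_q=0$. Consider the closing that occurs while $k>b^b$ schools are open. By then, $b(q-k+1)$ students have entered the pool. Of these, $\sigma$ assigns $D_k$ to closed schools, and the rest make up the loads of the $k$ open schools. Since a school of minimum load is chosen,
$$D_{k-1}\le D_k+\Big\lfloor\frac{b(q-k+1)-D_k}{k}\Big\rfloor\qquad\text{for }b^b<k\le q. \tag{4}$$
Lemma 14 in Appendix A.3 solves this recurrence and gives $D_{b^b}\le b(q-b^b)-b^{b+1}$.

A school that is closed with load $\lambda$ contributes its other $b-\lambda$ students under $\sigma$ to $F$. Hence $|F|\ge b(q-b^b)-D_{b^b}\ge b^{b+1}$. □

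**Theorem 12.** *Let $b\ge1$. Consider instances in which students may have ties, schools are strict, and all capacities are at least $b$. The smallest approximation ratio of a deterministic group strategyproof mechanism is exactly $1+\gamma(b)$. The lower bound holds regardless of running time, and even if all capacities equal $b$.*

*Proof.* Combine Theorem 6 with Lemmas 10 and 11. □

Theorem 12 also shows that the last inequality of Theorem 6 is sharp. Suppose that a group strategyproof mechanism always satisfies $\mathrm{OPT}\le\alpha|\mu|+\beta m$, where $\beta\ge0$. When all capacities equal $b$, we have $m\le|\mu|/b$. Hence $\alpha+\beta/b\ge1+\gamma(b)$ for every $b$. By Lemma 5, this forces $\alpha\ge1+\frac1e$, and if $\alpha=1+\frac1e$, it forces $\beta\ge\frac1{2e}$.

### 5.4 Ties of Bounded Length

A different base market gives a lower bound for short ties. It is a product construction modeled on the integrality gap example of Iwama et al. [9].

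**Theorem 13.** *Let $b\ge1$ and $L\ge2$. Consider instances with strict schools of capacity $b$ and student ties of length at most $L$. No deterministic group strategyproof mechanism has approximation ratio less than $1+(1-\frac1L)^L$.*

*Proof.* The base market has one school for each $x\in[L]^L$, so $N=bL^L$. A *line in direction $k$* is a set of $L$ schools that agree in every coordinate except the $k$th. For each $k\in[L]$ and each line in direction $k$, there are $b$ students of *stage $k$*, who list that line as one tie. For each school, there are also $b$ students of stage $L+1$, who list only that school. Students of earlier stages are ranked higher.

Fix $a\in[L]^L$. Let $k(x)$ be the least $k$ with $x_k=a_k$, or $L+1$ if there is none. Let $\tau_a$ fill each school $x$ with the $b$ students of stage $k(x)$ who list it. A line in direction $k$ contains at most one school with $k(x)=k$, so $\tau_a$ is a matching.

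The schools listed by a student of stage $k$ share their first $k-1$ coordinates. She is unmatched in $\tau_a$ exactly when one of these coordinates agrees with $a$. In that case all of her schools are filled by earlier stages. Hence $\tau_a$ is weakly stable. For uniformly random $a$, she is unmatched with probability $1-(1-\frac1L)^{k-1}$, which increases with $k$.

Let $\sigma$ be weakly stable, and let $F_a$ be the set of students matched by $\sigma$ but not by $\tau_a$. Then $(F_a,\tau_a)$ is an eviction. Because of the students of stage $L+1$, the matching $\sigma$ fills all $N$ seats. Each of the first $L$ stages has only $N/L$ students, so
$$\mathrm{E}\,|F_a|\ge\frac NL\sum_{k=1}^L\Big(1-\Big(1-\frac1L\Big)^{k-1}\Big)=\Big(1-\frac1L\Big)^LN .$$
Some $a$ attains at least this value, and Lemma 10 applies. □

## A Omitted Proofs

### A.1 Approximation Ratio

*Proof of Lemma 5.* The sequence $(1+1/b)^b=1/\gamma(b)$ increases to $e$. The inequality $\ln(1+x)\ge 2x/(2+x)$ for $x\ge0$ gives $(1+1/b)^{b+1/2}\ge e$. Therefore
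$$\gamma(b)\le\frac1e\sqrt{1+\frac1b}\le\frac1e\Big(1+\frac1{2b}\Big).$$
The stated limit follows from $\ln\gamma(b)=-1+\frac1{2b}+O(b^{-2})$. □

### A.2 Amplification

*Proof of Lemma 7.* Choose the levels independently and uniformly at random. A fixed triple $(t,X,Y)$ violates the property with probability $(1-1/n)^{A^2}$. There are at most $nG^{2A}$ triples. So the total probability of failure is at most $n\exp(4A\ln A-A^2/n)$, which is less than $1$ for large $A$. □

### A.3 The Optimal Ratio

**Lemma 14.** *Let $q=(b+1)^b$. If the integers $D_q,D_{q-1},\dots,D_{b^b}$ satisfy $D_q=0$ and (4), then $D_{b^b}\le b(q-b^b)-b^{b+1}$.*

*Proof.* The right-hand side of (4) is nondecreasing in the integer $D_k$, since adding $1$ to $D_k$ lowers the floor by at most $1$. So it suffices to treat the sequence for which (4) always holds with equality.

For $0\le r\le b$, let $q_r=b^r(b+1)^{b-r}$. Then $q_0=q$, $q_b=b^b$, and $b(q_r-q_{r+1})=q_{r+1}$ for $r<b$. We prove by downward induction on $k$ that
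$$b(q-k)-D_k=rk+b(q_r-k)\qquad\text{for }0\le r<b\text{ and }q_{r+1}\le k\le q_r. \tag{5}$$
This holds for $r=0$ and $k=q$. At $k=q_{r+1}$ the right-hand side equals $(r+1)q_{r+1}$, so the formulas for consecutive values of $r$ agree at their common endpoint.

Suppose that (5) holds for some $k$ with $q_{r+1}<k\le q_r$. The numerator in (4) is then $rk+b(q_r-k+1)$, and
$$0<b(q_r-k+1)\le b(q_r-q_{r+1})=q_{r+1}<k .$$
Hence the floor equals $r$, and $D_{k-1}=D_k+r$. This gives (5) for $k-1$.

Taking $r=b-1$ and $k=q_b$ in (5) yields $b(q-b^b)-D_{b^b}=bq_b=b^{b+1}$. □
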